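# Polynomial lower bounds for the knowledge gradient with non-parametric beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract** The knowledge gradient with non-parametric beliefs (KGNP) of Barut and Powell weights kernel estimators by their inverse estimated mean square errors. It comes with a convergence theorem but no rate. We show that the rate can be very slow. We assume normal noise of common known variance and a non-degenerate dictionary of Nadaraya–Watson estimators, one of which gives the neighbors of the best alternative a total kernel weight more than three times its own. For almost every vector of true values, the probability of incorrect selection after $N$ measurements is at least $N^{-1/2-\theta-o(1)}$, where $\theta$ is an explicit Ornstein–Uhlenbeck eigenvalue. If some kernel has neighbor weight at least six, the Bayesian opportunity cost under any non-degenerate normal prior exceeds that of equal allocation by a power of $N$. For a flat kernel, one initial measurement per alternative and an open set of true values, we prove that the exponent is exact when errors are summed over time.

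**Keywords** Ranking and selection · Knowledge gradient · Non-parametric estimation · Lower bounds

## 1 Introduction

We study how quickly a sequential policy finds the best of finitely many alternatives from noisy measurements. Equal allocation errs with exponentially small probability, and its expected opportunity cost under a non-degenerate normal prior is $O(1/N)$. One would hope that a policy which shares information between alternatives and chooses its measurements adaptively does at least as well.

The knowledge gradient originates in [6] and is developed in [3,4]. Mes et al. [9] combine it with the inverse mean square error weights of [5]. Barut and Powell [1] extend this approach to a dictionary of kernels. Their convergence theorem states that the resulting KGNP policy measures every alternative infinitely often. We ask how far this can be strengthened to a rate.

The obstacle is the way KGNP estimates bias, namely by the difference between a kernel estimate and the sample mean. Suppose that a few unlucky measurements leave the sample mean of the best alternative very close to one of its kernel estimates. That kernel then looks unbiased, and the best alternative inherits the precision of all its neighbors. Measuring the neighbors makes the policy ever more certain of the wrong value. We compute the probability that this lasts until time $N$.

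For independent beliefs, Ryzhov [11] finds the sampling proportions of the knowledge gradient, and Li and Gao [7] bound its error. The closest lower bound is due to Wu and Zhou [12]. They show that underestimated sample variances can freeze optimal computing budget allocation, giving error probability at least of order $N^{-(M-1)(N_0-1)}$ with $M$ alternatives and $N_0$ initial replications. We borrow the idea of a freezing event from them. Li and Wan [8] show that tracking rate-optimal allocations forces subexponential error for normal problems with unknown variances or tied inferior means. In our setting the variances are known, the means are distinct, and more initial replications do not change the exponent. We know of no published rate for KGNP.

We obtain three results, under the assumptions in Sects. 2–4. (1) We prove a polynomial lower bound on the error probability for almost every problem with a sufficiently wide kernel. (2) We deduce that KGNP can lose to equal allocation by a power of $N$ in its own Bayesian criterion, and that its stopping rule with plug-in variances and nominal level $\delta$ has error at least a negative power of $\log(1/\delta)$. (3) We prove a matching upper bound on the cumulative error for a class of flat-kernel problems.

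Sections 2 and 3 describe the model and the policy. Section 4 contains the theorems, Sect. 5 gives examples and Sect. 6 concludes. The supporting lemmas are stated and proved in Sect. 7.

## 2 Model

Let $\mathcal X$ be a set of $M$ alternatives with true values $\mu_x$. Measuring $x$ returns $Y=\mu_x+\varepsilon$, where the errors are independent and normal with a common known variance, scaled to be one.

The state consists of base estimates $m_x$ and precisions $\beta_x$, written $\mu_x^{0,n}$ and $\beta_x^n$ in [1]. A measurement of $x$ updates them by
$$m_x\leftarrow\frac{\beta_xm_x+Y}{\beta_x+1},\qquad \beta_x\leftarrow\beta_x+1 .$$
The initial state is arbitrary, with positive precisions. It may come from a prior or from an initial design of fixed size. We usually suppress the time index $n$.

At time $N$ the policy selects the alternative with the largest aggregated estimate $\hat\mu_x$, defined below. For fixed $\mu$, let $e_N$ be the probability that this selection is wrong. Ties may be broken arbitrarily. Constants $c,C>0$ may depend on the problem and change from line to line.

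## 3 The KGNP policy

### 3.1 Estimation of $\mu_x$

The dictionary consists of $K_0(y,z)=1_{\{y=z\}}$ and kernels $K_1,\dots,K_k$.

**Assumption 1** For $i\ge1$, we have $0\le K_i(y,z)\le K_i(y,y)=1$, and every row of $K_i$ has at least three positive off-diagonal entries. For each $y$, the off-diagonal parts of the rows $K_1(y,\cdot),\dots,K_k(y,\cdot)$ are pairwise non-proportional.

Following [1, Sect. 3.1], put $A_y^i=\sum_z\beta_zK_i(y,z)$ and
$$\mu_y^i=\frac{\sum_z\beta_zK_i(y,z)m_z}{A_y^i},\qquad s_y^i=\frac{\sum_z\beta_zK_i(y,z)^2}{(A_y^i)^2},\qquad d_y^i=\mu_y^i-m_y .$$
These are the kernel estimate, its variance and its estimated bias. They are aggregated by
$$\sigma_y^{-2}=\sum_{i=0}^k\frac1{s_y^i+(d_y^i)^2},\qquad w_y^i=\frac{\sigma_y^2}{s_y^i+(d_y^i)^2},\qquad \hat\mu_y=\sum_{i=0}^kw_y^i\mu_y^i .$$

### 3.2 Measurement decision

For a candidate measurement $x$, the predictive quantities $\bar s_y^i(x)$, $\bar\sigma_y(x)$ and $\bar w_y^i(x)$ are obtained by replacing $\beta_x$ with $\beta_x+1$ in the variances and keeping the biases fixed. With $g_y^i(x)=K_i(y,x)/(A_y^i+K_i(y,x))$, put
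$$a_y(x)=\sum_i\bar w_y^i(x)\big[\mu_y^i+g_y^i(x)(\hat\mu_x-\mu_y^i)\big],\qquad b_y(x)=\sqrt{1+\sigma_x^2}\sum_i\bar w_y^i(x)g_y^i(x).\tag{1}$$
The policy chooses an $x$ maximizing
$$v_x=\mathbb E\max_y\{a_y(x)+b_y(x)Z\}-\max_ya_y(x),\qquad Z\sim\mathcal N(0,1).$$
This is the value computed by the last formula of [1, Sect. 4.2] and used in the convergence proof there.

Since $g_y^i(x)\le1/(\beta_x+1)$ and $\sigma_x^2\le1/\beta_x$, we have
$$0\le b_y(x)\le1/\beta_x,\qquad b_x(x)\ge\bar\sigma_x^2(x).\tag{2}$$
The Cauchy–Schwarz inequality gives $\sum_iw_y^i|d_y^i|\le\sqrt k\,\sigma_y$, and likewise for the predictive weights.

When $a(x)$ has a unique largest coordinate $u$, define
$$\zeta_x=\min_{y\ne u}\frac{a_u(x)-a_y(x)}{|b_u(x)-b_y(x)|}.\tag{3}$$
This is the smallest $|Z|$ that changes the leader. Lemma 1 shows that the policy essentially minimizes it.

## 4 Convergence results

### 4.1 The exponent

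Suppose that the true values are distinct. Let $t,\ell,r$ be the best, second best and third best alternatives, and let $\mathcal Y=\mathcal X\setminus\{t\}$. For $y\in\mathcal Y$ put
$$\Delta_y=\Big|\mu_y-\max_{z\in\mathcal Y\setminus\{y\}}\mu_z\Big|,\qquad p_y=1/\Delta_y .$$
Thus $\Delta_\ell=\Delta_r$. Up to normalization, the $p_y$ are the proportions of [11] for the problem with $t$ removed. For $i\ge1$ and $y\in\mathcal Y$ define
$$\xi_i=\frac{\sum_{z\in\mathcal Y}p_zK_i(t,z)\mu_z}{\sum_{z\in\mathcal Y}p_zK_i(t,z)},\qquad G_y^i=\sum_{z\in\mathcal Y}p_zK_i(y,z)(\mu_z-\mu_y).$$
We call $\mu$ *generic* if its coordinates are distinct, the $\xi_i$ are distinct, and $G_y^i\notin\{0,K_i(y,t)\}$ for all $i,y$.

Generic vectors form an open set of full measure. To see this, fix the ordering and use the gaps $\Delta_z$, $z\ne\ell$, as coordinates. We always have $G_\ell^i<0$. For $y\ne\ell$, $G_y^i$ is strictly decreasing in $\Delta_z$ for any $z\notin\{t,\ell,y\}$ with $K_i(y,z)>0$. Finally, $1/(\mu_\ell-\xi_i)$ is a linear form in the $p_z$ whose coefficients determine the off-diagonal part of $K_i(t,\cdot)$ up to scale.

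Fix any kernel of the dictionary and call it $K_1$. With sums over $\mathcal Y$, put
$$\kappa_y=K_1(t,y),\qquad \kappa=\sum_y\kappa_y,\qquad h=\kappa-\kappa_\ell,\qquad P=\sum_y\kappa_yp_y .$$
Then $\xi:=\xi_1=\mu_\ell-h/P$. Regarding $\xi$ as a function of $\mu$, define
$$\tau^2=\sum_y\frac1{p_y}\Big(\frac{\partial\xi}{\partial\mu_y}\Big)^2,\qquad \omega=\frac{h-1}P-\frac{\sum_y\kappa_y^2p_y}{P^2}\ \ge\ \frac{\kappa-3}P .\tag{4}$$
The derivative is $h\kappa_yp_y^2/P^2$ for $y\ne\ell,r$, and $h(\kappa_\ell+\kappa_r)p_r^2/P^2$ for $y=r$. The derivatives sum to one, so $\tau>0$. When $\omega>0$, put $\chi=\sqrt\omega/\tau$.

For $\chi>0$, let $\theta(\chi)$ be the principal eigenvalue of
$$\psi''(u)-u\psi'(u)+2\theta\psi(u)=0,\qquad \psi(\pm\chi)=0 .$$
This is Breiman's exponent for a square-root boundary [2]. It is positive, continuous and strictly decreasing, with $\theta(1)=1$. For $0<\theta<1$, the even solution $1-\theta u^2-\cdots$ has only negative coefficients after the first. Hence
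$$\theta(\chi)<\chi^{-2}\qquad(\chi>1).\tag{5}$$
For a standard Brownian motion $V$ and any $\chi'>\chi$,
$$\mathbb P\big(|V(s)|\le\chi\sqrt s\text{ on }[1,T]\big)\ge cT^{-\theta(\chi)},\tag{6}$$
$$\mathbb P\big(|V(s)|\le\chi\sqrt s\text{ on }[s_1,s_2]\ \big|\ V(s_1)\big)\le C(s_1/s_2)^{\theta(\chi')}.\tag{7}$$
Both follow by stopping the martingale $s^\theta\psi(V(s)/\sqrt s)$ at the boundary, using the positive eigenfunction for $\chi$ and $\chi'$ respectively.

### 4.2 The lower bound

**Theorem 1** *Suppose that Assumption 1 holds, $\mu$ is generic and $\omega>0$. The last condition holds whenever $\kappa>3$. Then, from every initial state,*
$$e_N\ge N^{-1/2-\theta(\chi)-o(1)}.$$

The factor $N^{-1/2}$ is the chance that $m_t$ lands close enough to $\xi$. The factor $N^{-\theta(\chi)}$ is the chance that fluctuations of the kernel estimate never expose the error.

We need some notation. Let $\hat\Delta_y$ be $\Delta_y$ computed from $m$, and let
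$$L=\min_{y\in\mathcal Y}\beta_y\Delta_y .$$
The quantity $L$ is nondecreasing and serves as a clock. We say that $x\in\mathcal Y$ is *due*, with constant $C_1$, if
$$\beta_x\hat\Delta_x\le\min_{y\in\mathcal Y}\beta_y\hat\Delta_y+C_1L^{1/3}.\tag{8}$$
Let $\epsilon_0$ be a quarter of the smallest difference between true values. A state is *$D$-regular* if all precisions are at most $DL$, and $|m_y-\mu_y|\le\epsilon_0$ and $|d_y^i|\ge1/D$ for all $y\in\mathcal Y$, $i\ge1$.

We generate noise from independent Brownian motions $W_y$. The measurement of $y$ taken at precision $\beta$ has error $W_y(\beta+1)-W_y(\beta)$. By (4),
$$V(s)=\frac1\tau\sum_{y\in\mathcal Y}\frac{\partial\xi}{\partial\mu_y}\frac{W_y(p_ys)}{p_y}$$
is a standard Brownian motion. Call the noise *tame beyond $s_0$* if, for all $y$,
$$|W_y(s)|\le s^{0.55},\qquad |W_y(s')-W_y(s)|\le s^{1/3}\qquad(s\ge s_0,\ |s'-s|\le s^{0.6}).$$
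The reflection principle and a union bound show that this fails with probability at most $C\exp(-cs_0^{1/15})$.

*Proof of Theorem 1* Fix $0<\chi'<\chi$. Lemma 4 gives a time $n_0$ and an event $E$ of positive probability, both independent of $N$, on which the policy chooses $t$ at time $n_0$. At that time $L$ is as large as we wish, $\beta_t+1\le L^{1/3}$, and every $y\in\mathcal Y$ is due with constant 1 and has $|m_y-\mu_y|\le1/\beta_y$.

On $E$, the updated $m_t$ is conditionally normal with fixed variance and bounded mean. Thus
$$|m_t-\xi|\le\frac1{\sqrt N\log N}\tag{9}$$
holds with conditional probability at least $c/(\sqrt N\log N)$.

Generate the later noise from Brownian motions independent of the past. Fix $s_0$ so that tameness beyond $s_0$ has positive probability. We require three events:

- the noise is tame beyond $s_0$;
- $|W_y(\beta_y^{n_0})|\le1$ for all $y\in\mathcal Y$;
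- $|V(s)|\le\chi'\sqrt s$ on $[1,CN]$, where $CN$ bounds $L$ up to time $N$.

Each is a countable intersection of symmetric slabs. The Gaussian correlation inequality [10] states that $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$ for closed symmetric convex sets under a centered Gaussian law on $\mathbb R^d$. It extends to our events by monotone limits. By (6), all three hold with probability at least $cN^{-\theta(\chi')}$.

On these events we show by induction that every choice at a time $n\in(n_0,N]$ is a due element of $\mathcal Y$. Suppose this is true before time $n$. Then (9) still holds, and $|\beta_y(m_y-\mu_y)-W_y(\beta_y)|\le2$ on $\mathcal Y$. Apply Lemma 3, taking $n_x$ to be the last time after $n_0$ at which $x$ was chosen, or $n_0+1$ if there is none. With $o(1)$ referring to $L\to\infty$, it gives
$$\beta_y=(p_y+o(1))L,\qquad m_y=\mu_y+o(1),\qquad \sqrt L\,|d_t^1|\le\tau\chi'+o(1).$$
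In particular $A_y^id_y^i=L(G_y^i+o(1))$. So the state is $D$-regular, with $D$ depending only on $\mu$ and the kernels.

Since $(\tau\chi')^2<\omega$, Lemma 2(b) gives $\zeta_t\ge(1+c)L$, while $\zeta_x=\beta_x\hat\Delta_x+O(L^{1/3})$ on $\mathcal Y$. By Lemma 1, the policy chooses a due element of $\mathcal Y$. The constant $C_1\ge1$ is determined by $D$, and the starting value of $L$ is chosen afterwards. This closes the induction.

Consequently the policy selects $\ell$ at every time in $(n_0,N]$, and
$$e_N\ge cN^{-1/2-\theta(\chi')}/\log N .$$
Let $\chi'\uparrow\chi$. A random initial state is handled by conditioning and Fatou's lemma. □

The loss on this event does not shrink with $N$, so the bound survives averaging over a prior.

**Corollary 1** *Suppose that Assumption 1 holds and that $\kappa=\sum_{y\ne t}K_1(t,y)\ge6$ for some alternative $t$. Put $\chi_*^2=\kappa(\kappa-3)/(\kappa+3)$. If $\mu$ is drawn from any non-degenerate normal prior, the KGNP selection $x^N$ satisfies*
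$$\mathbb E\big[\max_x\mu_x-\mu_{x^N}\big]\ge N^{-1/2-\theta(\chi_*)-o(1)},\qquad\text{where }\ \theta(\chi_*)<\tfrac12 .$$
*Equal allocation with selection by sample means has expected opportunity cost $O(1/N)$.*

*Proof* Fix an ordering with $t$ first, and let $\mu$ approach the vector with $\mu_t=2$, $\mu_\ell=1$ and all other coordinates zero. In the limit $p_y=1$, $P=\kappa$ and $\partial\xi/\partial\mu_\ell=\kappa_\ell/\kappa$. Hence
$$\kappa^2\tau^2\le\kappa_\ell^2+(\kappa_\ell+\kappa_r)^2+\sum_{y\ne\ell,r}\kappa_y^2\le\kappa+3 .$$
By (4), the limit of $\chi$ is at least $\chi_*$. So for each $\epsilon>0$ there is an open set of $\mu$ on which $\theta(\chi)<\theta(\chi_*)+\epsilon$ and every wrong selection costs at least $1/2$. Theorem 1 and Fatou's lemma give the lower bound. Since $\chi_*^2\ge2$, (5) gives $\theta(\chi_*)<1/2$.

The cost of equal allocation is at most
$$\sum_{x\ne y}\mathbb E\big[(\mu_x-\mu_y)^+e^{-\lfloor N/M\rfloor(\mu_x-\mu_y)^2/4}\big].$$
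This is $O(1/N)$ because each difference has a bounded density. □

The stopping rule of [1, Corollary 2] uses a union bound on the nominal probability that the current leader $x^*$ is beaten. With the plug-in variances, it stops when
$$\sum_{x\ne x^*}\Phi\Big(-\frac{\hat\mu_{x^*}-\hat\mu_x}{\sqrt{\sigma_{x^*}^2+\sigma_x^2}}\Big)\le\delta .\tag{10}$$
The guarantee in [1] assumes that the belief model is exact. It does not carry over to the plug-in rule.

**Corollary 2** *Under the hypotheses of Theorem 1, rule (10) stops with a wrong selection with probability at least $(\log(1/\delta))^{-1/2-\theta(\chi)-o(1)}$ as $\delta\to0$.*

*Proof* Use the event in the proof of Theorem 1. Up to time $n_0$ the states are bounded, so the rule does not stop when $\delta$ is small. From then until time $N$ the leader is $\ell$. At time $N$ it leads by a constant and all variances are $O(1/N)$, so the sum in (10) is at most $Me^{-cN}$. Take $N=\lceil c^{-1}\log(M/\delta)\rceil$. □

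### 4.3 A matching upper bound

Now let the dictionary consist of $K_0$ and the flat kernel $K_1\equiv1$, with $M\ge5$. Then $\omega=(M-4)/P>0$. For $S\subset\mathcal X$, define $\xi_S$ as we defined $\xi$, with $S$ in place of $\mathcal Y$.

**Assumption 2** For every $S$ with $M-1$ or $M-2$ elements, $\xi_S$ is smaller than the second largest true value in $S$ and differs from every true value in $S$.

**Theorem 2** *Use the flat kernel, and measure every alternative once before starting the policy. If $\mu$ is generic, satisfies Assumption 2 and has $\theta(\chi)\le1/2$, then*
$$\sum_{n\le N}e_n=N^{1/2-\theta(\chi)+o(1)}.$$

*Proof* Theorem 1 gives the lower bound. For the upper bound, it suffices to bound the expected number $X$ of wrong selections at times in $[N,2N]$, and then sum over dyadic blocks.

Put $\Lambda=(\log N)^{20}$. Call $y$ *light* while $\beta_y<\Lambda$. Call a choice of $x$ at time $n$ *$\alpha$-heavy* if $\beta_x\ge\alpha n$. For large $n$, the interval $[n/2,n]$ contains a $1/(4M)$-heavy choice, since otherwise it would contain at most $n/4+M$ choices.

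Let $\mathcal R$ be the event that the noise is tame beyond $\Lambda$ and $|W_y(s)|\le\sqrt{1+s}\log N$ for all $y$ and $s\le3N$. Its complement has probability $o(N^{-2})$, so we work on $\mathcal R$.

*Step 1: coincidences.* Call the successive values that a base estimate would take while light its *entries*. They are determined by the $W_y$ on $[0,\Lambda]$, whether or not the measurements are made. Consider the distances from each entry to the other entries and to the distinct points $\xi_S$ of Assumption 2. Let $\rho_1\le\rho_2$ be the two smallest of these distances, each pair counted once, capped at 1. For $u_1,u_2>0$,
$$\mathbb P(\rho_1\le u_1,\ \rho_2\le u_2)\le\Lambda^Cu_1u_2 .\tag{11}$$
Indeed, the entries are scaled partial sums, so they are jointly normal with covariance at least $(2\Lambda)^{-2}I$. Two different pairs give linearly independent differences, whose joint density is $O(\Lambda^2)$. The only exception is one entry paired with two fixed points. In that case, as when the cap is active, one of $u_1,u_2$ is bounded below and a single density bound suffices. A union bound proves (11).

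Put $T=\Lambda^{M+3}/\rho_2^2$. By (11), the event $T>N/\Lambda^7$ has probability at most $\Lambda^C/N$ and contributes at most $\Lambda^C$ to $\mathbb EX$. We discard it.

*Step 2: at most one alternative is light at time $T$.* Suppose that at least two are. The set of light alternatives changes at most $M$ times, so it is constant on some $[n/\Lambda,n]$ with $T\Lambda^{-M}\le n\le T$. At a heavy choice in $[n/2,n]$, Lemma 5 puts all light base estimates within $C/\sqrt n$ of their common kernel estimate. If there are three or more, this gives two small distances. If there are exactly two, Lemma 6 puts both within $C\Lambda/\sqrt n$ of a point $\xi_S$. In either case
$$\rho_2\le C\Lambda/\sqrt n\le C\Lambda^{-1/2}\rho_2,$$
a contradiction.

*Step 3: $t$ is not light at time $N$.* Once no alternative is light, every selection is correct. If $y\ne t$ is light at time $N$, Lemma 6 gives every other alternative precision at least $cN$. While $y$ remains light, each choice up to time $2N$ is either $y$ or is $\alpha$-heavy for a fixed $\alpha$. At the heavy choices the selection is correct by Lemma 5. Hence $X\le\Lambda+1$.

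*Step 4: $t$ is light at time $N$.* It is then the only light alternative on $[T,N]$. By Lemmas 5 and 6, every choice in $\mathcal Y$ at a time $n\in[\Lambda T,N]$ is heavy, and at such a time
$$L(d_t^1)^2=O(1),\qquad |m_t-\xi|\le C\Lambda/\sqrt n<\rho_2 .$$
Only one entry can satisfy the last inequality. Such choices occur in both $[\Lambda T,2\Lambda T]$ and $[N/2,N]$. Therefore $t$ is not measured during $[2\Lambda T,N/2)$, and throughout this period
$$|m_t-\xi|=\rho_1\le C\Lambda/\sqrt N .$$

During this period the state is regular, by Lemma 6 and genericity. Lemmas 1 and 2(b) show that every chosen alternative is due. By time $\Lambda^2T$ each element of $\mathcal Y$ has been chosen within the period, so Lemma 3 applies. Since $t$ is not chosen, Lemmas 1 and 2(b) now give $L(d_t^1)^2\le\omega+o(1)$.

The clock moves in bounded steps, so Lemma 3 and tameness yield
$$|V(s)|\le(\chi+o(1))\sqrt s\qquad\text{on }[\Lambda^3T,\ N/\Lambda^4].$$
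Condition on the $W_y$ restricted to $[0,\Lambda]$. This fixes $T$ and leaves the increments of $V$ on this interval Brownian. By (7), for any $0<\theta'<\theta(\chi)$ the displayed event has conditional probability at most $C(\Lambda^7T/N)^{\theta'}$. Splitting $\rho_2$ into dyadic ranges and using (11), the probability of the case in Step 4 is at most
$$\Lambda^C\sum_{u=1,\frac12,\frac14,\dots}N^{-1/2}u\,(Nu^2)^{-\theta'}=O\big(\Lambda^CN^{-1/2-\theta'}\big),$$
because $\theta'<1/2$. Thus $\mathbb EX\le N^{1/2-\theta'+o(1)}$. Let $\theta'\uparrow\theta(\chi)$. □

## 5 Examples

*An Epanechnikov dictionary.* Take $\mathcal X=\{1,\dots,100\}$ and the bandwidths $4,32,128$ of [1, Sect. 6], with Nadaraya–Watson estimators. Assumption 1 holds. The widest kernel has $\kappa>78$ at every point, so Theorem 1 applies to almost every $\mu$. At the center $\kappa>93$, so $\chi_*^2>87$. By Corollary 1 and (5), under any non-degenerate normal prior the expected opportunity cost is eventually at least $N^{-0.512}$. Equal allocation achieves $O(N^{-1})$.

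*Problems with an exact exponent.* Use the flat kernel and consider $(4,3,2,1,0,\dots,0)$ with $M$ large. For every $S$ in Assumption 2, $\xi_S=O(1/M)$ and the second largest value in $S$ is at least 1. Also $P=M/3+O(1)$ and $\sum_yp_y^2=M/9+O(1)$. All derivatives of $\xi$ are therefore $O(1/M)$, including
$$\partial\xi/\partial\mu_\ell=1-h\sum_yp_y^2/P^2 .$$
Hence $\tau^2=O(1/M)$ and $\omega\to3$, so $\theta(\chi)=O(1/M)$. Theorem 2 applies on an open dense subset of a neighborhood of this vector. Its exact exponents $1/2+\theta(\chi)$ approach $1/2$ as $M$ grows.

## 6 Conclusion

For wide kernels, the convergence theorem for KGNP cannot be strengthened to an exponential error bound, or even to the Bayesian rate of equal allocation. The cause is an accidentally small bias estimate. A positive floor on the bias estimates (compare [9]) would exclude the event we construct, because (2) would then keep $b_t(t)$ bounded below while $t$ is not measured.

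Our bounds are asymptotic and say nothing about small budgets. They neither use nor contradict almost sure convergence. We have not treated unequal variances, local linear estimators or the exponential weights of [1, Sect. 7]. We do not know whether Theorem 1 is sharp beyond the setting of Theorem 2.

## 7 Proofs

### 7.1 Lemmas for Theorem 1

Write $f(z)=\phi(z)+z\Phi(z)$ and
$$\Psi(b,\Gamma)=\mathbb E(bZ-\Gamma)^+=bf(-\Gamma/b).$$
The function $\Psi$ increases in $b$ and decreases in $\Gamma$. If $u$ is a largest coordinate of $a(x)$, subtracting its line from all the others gives
$$\max_{y\ne u}\Psi_y\le v_x\le M\max_{y\ne u}\Psi_y,\qquad \Psi_y=\Psi\big(|b_u(x)-b_y(x)|,\ a_u(x)-a_y(x)\big).\tag{12}$$

**Lemma 1** *Suppose that the largest coordinates of $a(x)$ and $a(y)$ lead by at least a constant $c$. If $x$ is chosen and $\zeta_y$ is sufficiently large, then $\zeta_x\le\zeta_y+1$.*

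*Proof* By (2) and (12), $v_x\le Cf(-\zeta_x)$ and $v_y\ge cf(-\zeta_y)/\zeta_y$. The identity $f(-z)=\int_0^\infty u\phi(u+z)\,du$ gives $f(-z-1)\le e^{-z}f(-z)$. So $\zeta_x>\zeta_y+1$ would imply $v_x<v_y$. □

**Lemma 2** *Consider a $D$-regular state with $L$ large. In both cases below, $\ell$ leads every vector $a(x)$ by a constant. Constants may depend on $D$.*

*(a) Let $\beta_t\ge1$ and $m_t=-H$ with $H$ large, and put $\gamma=\sqrt{\beta_t(\beta_t+1)}$. Then $\zeta_x=\beta_x\hat\Delta_x+O(1)$ on $\mathcal Y$. As $L,H\to\infty$, $\zeta_t$ is the minimum of $(1+o(1))\gamma H$ and a quantity that is at least $cL^2$.*

*(b) Let $\beta_t\le L^{1/3}$ and $L(d_t^1)^2\le D$. Then $\zeta_x=\beta_x\hat\Delta_x+O(L^{1/3})$ on $\mathcal Y$. If also $m_y=\mu_y+o(1)$ and $\beta_y=(p_y+o(1))L$ on $\mathcal Y$, then*
$$\frac L{\zeta_t}=1+\frac Ph\big(L(d_t^1)^2-\omega\big)+o(1).$$

*Proof* For $i\ge1$, every $A_y^i$ is of order $L$, so $g_y^i(x)=O(1/L)$. For $y\in\mathcal Y$, both $w_y^i$ and $\bar w_y^i(x)$ are at most $1/(\beta_y(d_y^i)^2)$. Substituting in (1) gives
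$$a_y(x)=m_y+O(L^{-1}),\qquad b_y(x)=\frac{1_{\{x=y\}}}{\beta_y}+O(L^{-2})\qquad(y\in\mathcal Y,\ x\in\mathcal X).\tag{13}$$
In case (b) this uses that all base estimates are bounded. In case (a), the possibly large value $\hat\mu_t=O(H)$ enters only when $K_i(y,t)>0$. Then $H/L=O(1+|d_y^i|)$, so its contribution is still $O(1/L)$.

By (13), for $x\in\mathcal Y$ the minimum of the ratios in (3) over $y\in\mathcal Y\setminus\{\ell\}$ is $\beta_x\hat\Delta_x+O(1)$. For $x=t$ it is at least $cL^2$. It remains to examine the line of $t$.

(a) All $d_t^i$, $i\ge1$, have order $H$, and their weights are $O(H^{-2})$. Thus $a_t(x)=-H+o(1)$ and $b_t(t)=(1+o(1))/\gamma$. Since $\gamma=O(L)$, the ratio for $x=t$ is $(1+o(1))\gamma H$. For $x\in\mathcal Y$ it is at least $\beta_xH/2$ by (2), and is not the minimum.

(b) Here $\bar\sigma_t^2(x)=O(1/L)$, so $a_t(x)=m_t+O(L^{-1/2})$ for all $x$. Also, $m_t$ is within $O(L^{-1/2})$ of its kernel average over $\mathcal Y$, which is at least a constant below $m_\ell$.

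For $x\in\mathcal Y$ put $Q_z=\sum_i\bar w_t^i(x)\beta_zK_i(t,z)/A_t^i$. These weights sum to one. Since $\bar w_t^0(x)=\beta_t\bar\sigma_t^2(x)$, we have $Q_t=O(L^{-2/3})$. By (1), $b_t(x)=Q_x/\beta_x+O(L^{-2})$ and
$$a_\ell(x)-a_t(x)=\sum_{z\in\mathcal Y\setminus\{\ell\}}Q_z\hat\Delta_z+O(L^{-2/3})\ \ge\ \hat\Delta_x\big|Q_x-1_{\{x=\ell\}}\big|-O(L^{-2/3}).\tag{14}$$
For $x=\ell$ we used $\hat\Delta_z\ge\hat\Delta_\ell$. The left side is bounded below, so the ratio in (3) is at least $\beta_x\hat\Delta_x-O(L^{1/3})$. This proves the first claim.

Under the additional hypotheses, $m_t=\xi+o(1)$ and $d_t^i=\xi_i-\xi+o(1)$. Genericity gives $\bar w_t^1(t)\to1$, and therefore
$$b_t(t)=(1+o(1))\Big(s_t^1+(d_t^1)^2+\frac1{A_t^1}\Big).$$
The first two terms come from $\bar w_t^0(t)/(\beta_t+1)=\bar\sigma_t^2(t)$. Finally,
$$A_t^1\sim PL,\qquad Ls_t^1\to\sum_y\kappa_y^2p_y/P^2,\qquad a_\ell(t)-a_t(t)\to h/P .$$
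The formula follows from (4). □

**Lemma 3** *Suppose that every $x\in\mathcal Y$ was due at some time $n_x\le n$ and has been measured at most once since. Suppose that at the times $n_x$ and $n$, the clock $L$ is large, the noise is tame beyond $\sqrt L$, and $|\beta_y(m_y-\mu_y)-W_y(\beta_y)|\le L^{1/3}$ on $\mathcal Y$. Then at time $n$,*
$$\beta_y=p_yL+O(L^{0.55}),\qquad m_y=\mu_y+O(L^{-0.45})\qquad(y\in\mathcal Y).$$
*If also $\beta_t\le L^{1/3}$ and $|m_t-\xi|\le1$, then*
$$d_t^1=\xi-m_t+\tau V(L)/L+O(L^{-2/3}).$$

*Proof* The bound on $m_y$ follows from tameness and holds at each of the stated times. Let $L_x\le L$ be the clock at time $n_x$. By (8), at time $n$,
$$L\le\beta_x\Delta_x\le L_x+O(L_x^{0.55}).$$
Hence $L_x=L-O(L^{0.55})$. By monotonicity, $\beta_y=p_yL+O(L^{0.55})$ at time $n$ and at every $n_x$. Tameness now gives, at all these times,
$$m_y=\mu_y+\frac{W_y(p_yL)}{p_yL}+O(L^{-2/3}).\tag{15}$$
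So (8) holds at time $n$ for every $x$, with a larger constant. The products $\beta_y\hat\Delta_y$ therefore agree up to relative error $O(L^{-2/3})$.

It follows that the kernel average over $\mathcal Y$ equals the function $\xi$ evaluated at $m$, up to $O(L^{-2/3})$. Taylor's formula and (15) turn this into $\xi+\tau V(L)/L+O(L^{-2/3})$. Including $t$ changes the average by $O(L^{-2/3})$. □

**Lemma 4** *Let Assumption 1 hold and let $\mu$ be generic. For every initial state and every $L_0$, there are a time $n_0$ and an event $E$ of positive probability, determined by the first $n_0$ measurements, with the following properties. On $E$ the states up to time $n_0$ are bounded. At time $n_0$ the precisions equal a fixed vector, $L\ge L_0$, $\beta_t+1\le L^{1/3}$, and the policy chooses $t$. Every $y\in\mathcal Y$ is then due with constant 1 and has $|m_y-\mu_y|\le1/\beta_y$.*

*Proof* A measurement of $x$ puts $m_x$ in any prescribed set of positive length with positive probability. It suffices to give a bounded number of such prescriptions that force the conclusion. We can then fix a final time and precision vector of positive probability. We choose small constants $\eta\gg\epsilon\gg\delta$, in that order.

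A measurement of $x$ affects $s_y^i$ and $d_y^i$ only if $K_i(y,x)>0$. In that case, for $i\ge1$, $d_y^i$ is a nonconstant affine function of the new $m_x$. We can therefore *avoid zero*: we choose $m_x$ so that every affected bias has absolute value at least $\delta$. This is possible within a bounded range that depends only on the precisions.

If $x\in\mathcal Y$ and all precisions are at most $D_0L$, the slopes of these affine functions are bounded away from zero. For small $\delta$, we can then avoid zero with $|m_x-\mu_x|\le\epsilon$. Below, $D_0$ depends only on $\mu$.

*Stage 1: making the precisions large and comparable.* Take $\delta^2$ below all initial values $\bar s_y^i(y)$, and avoid zero at every step. Then (2) gives
$$\frac1{\beta_x+1+k/\delta^2}\le\max_yb_y(x)\le\frac1{\beta_x}.$$
Suppose that one base estimate $m_z$ tends to infinity while the precisions are fixed and the other estimates are bounded. Every kernel estimate with $i\ge1$ that involves $z$ has weight $O(m_z^{-2})$. Hence $a_z(x)=m_z+o(1)$, the other intercepts are bounded, and $b_z(y),b_y(z)\to0$ for $y\ne z$. It follows that $m_z/\zeta_x=\max_yb_y(x)+o(1)$. By Lemma 1, the chosen $x$ satisfies
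$$\beta_x\le\min_y\beta_y+2+k/\delta^2 .$$
Thus, over any fixed horizon, one sufficiently large base estimate keeps the differences between precisions bounded independently of the horizon.

Make the first measured alternative large in this sense, and keep it so until $t$ is measured. Then make $m_t$ sufficiently large relative to all the other values, and keep it so. Eventually the precisions stay within a factor of two of each other. From then on, put each measured $y\in\mathcal Y$ within $\epsilon$ of $\mu_y$.

Continue until this has been done for all $y$, the precisions are large in terms of $\eta,\epsilon,\delta$, and $t$ is chosen. Now put $m_t=-H$, where $H$ lies in a unit interval chosen last and arbitrarily far out. From here on, $\beta_t$ and $\gamma$ are fixed.

*Stage 2: reaching the proportions $p_y$.* While $L\le(1-\eta)\gamma H$, keep avoiding zero with $|m_x-\mu_x|\le\epsilon$. By Lemmas 1 and 2(a), $t$ is not chosen, and each chosen $x$ has $\beta_x\Delta_x\le(1+O(\epsilon))L$. This preserves the bound $D_0L$ on the precisions, and hence regularity. For large $H$, every $y\in\mathcal Y$ is chosen during this stage. So at its end $\beta_y=(p_y+O(\epsilon))L$.

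*Stage 3: removing the perturbations.* Now put each measured $x\in\mathcal Y$ within $1/\beta_x$ of $\mu_x$. While $L\le(1+\eta)\gamma H$ and $t$ has not been chosen,
$$A_y^id_y^i/L=G_y^i-K_i(y,t)+O(\eta+1/\beta_t+1/H).$$
By genericity this is bounded away from zero. So the state stays regular, and the relation $\beta_y=(p_y+O(\epsilon))L$ persists. By Lemmas 1 and 2(a), $t$ is next chosen at a clock value between $(1-\eta/3)\gamma H$ and $(1+\eta)\gamma H$.

Since $\epsilon\ll\eta$, this stage first contains two successive periods in each of which every $y\in\mathcal Y$ is measured. After the first, $\hat\Delta_y=\Delta_y+O(1/L)$. After the second, Lemmas 1 and 2(a) give $\beta_y\hat\Delta_y=L+O(1)$ for every $y\in\mathcal Y$. Taking $H$ large proves the lemma. □

### 7.2 Lemmas for Theorem 2

We work under the hypotheses of Theorem 2, on $\mathcal R$, at times $\Lambda^2\le n\le2N$, with $N\to\infty$. Put $B=\sum_y\beta_y=n+O(1)$. Let $\bar m=\sum_y\beta_ym_y/B$ be the common kernel estimate, and write
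$$d_y=\bar m-m_y,\qquad \pi_y=(1/B+d_y^2)^{-1},\qquad w_y=w_y^0 .$$
Then $\sigma_y^{-2}=\beta_y+\pi_y\le2B$, $w_y=\beta_y\sigma_y^2$ and $\hat\mu_y=\bar m-w_yd_y$.

On $\mathcal R$ we have $m_y-\mu_y=O(\log N/\sqrt{\beta_y})$. Hence all estimates are $O(\log N)$, $\hat\mu_y=\mu_y+o(1)$ unless $y$ is light, and
$$\bar m=\sum_y\beta_y\mu_y/B+O(\log N/\sqrt n).\tag{16}$$

From (1),
$$\frac{b_y(x)}{\sqrt{1+\sigma_x^2}}=\frac1{B+1}+\bar w_y(x)\Big(\frac{1_{\{y=x\}}}{\beta_x+1}-\frac1{B+1}\Big),\tag{17}$$
$$|a_y(x)-\hat\mu_y|\le\big(|\hat\mu_x-\bar m|+|\hat\mu_y-\bar m|\big)/B .\tag{18}$$
To check (18), note that the predictive version $\bar\pi_y$ lies in $[\pi_y,\pi_y(B+1)/B]$. For $y\ne x$ this gives $0\le w_y-\bar w_y(x)\le w_y/(B+1)$, which suffices. For $y=x$, direct substitution gives
$$a_x(x)-\hat\mu_x=\frac{\bar\pi_xB/(B+1)-\pi_x}{\beta_x+1+\bar\pi_x}\,(\bar m-\hat\mu_x).$$

**Lemma 5** *Fix $\alpha>0$. At an $\alpha$-heavy choice made while some alternative is light, $\sigma_y^2=O(1/n)$ for all $y$, and $d_y^2=O(1/n)$ for light $y$. The estimate of the best non-light alternative exceeds $\bar m$ and all other estimates by a constant.*

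*Proof* Put $\Gamma_y(x)=|a_y(x)-\max_{z\ne y}a_z(x)|$. If $\beta_y\le B/3$, then (17) and $\beta_y\ge1$ give $b_y(y)-b_z(y)\ge\sigma_y^2/4$ for all $z\ne y$. Thus
$$v_y\ge\Psi\big(\sigma_y^2/4,\ \Gamma_y(y)\big).\tag{19}$$
Also, $f(-z-1)/f(-2z)$ is bounded away from zero for $z\ge0$. So whenever $b'/b$ is sufficiently large,
$$\Psi(b',\Gamma+b')>M\Psi(b,\Gamma)\qquad\text{for all }\Gamma\ge0 .\tag{20}$$

Let $x$ be the heavy choice. By (12), $v_x\le M\Psi(b,\Gamma)$, where $b=O(1/n)$ and $\Gamma$ are the slope and intercept differences of a pair $u,u'$, and $u$ leads $a(x)$. We claim that $\Gamma$ is bounded away from zero.

Suppose instead that $\Gamma\to0$ along a sequence of such states. The true values are distinct, so at least one of $u,u'$ is light. For each light $y$ in this pair, (18) gives $\Gamma_y(y)\le\Gamma+O(\log N/n)$. Since $v_y\le v_x$, (19) and (20) force $\sigma_y^2=O(\log N/n)$. Hence $w_y=O(\Lambda\log N/n)$ and $\hat\mu_y=\bar m+o(1)$.

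The largest estimate is therefore $\bar m+o(1)$. By (16) and distinctness, all but $o(n)$ of the precision belongs to one alternative, which must be $x$. Each of $u,u'$ is then either light or equal to $x$, and (17) gives $b=o(1/n)$.

Moreover, $x$ and all coordinates that determine $\Gamma_y(x)$ and $\Gamma_y(y)$ have estimates $\bar m+o(1)$. So (18) improves to $\Gamma_y(y)\le\Gamma+o(1/n)$. As $\sigma_y^2\ge1/(2B)$, (19) and (20) give $v_y>v_x$. This contradiction proves the claim.

It follows that $v_x\le e^{-cn^2}$. By (19),
$$\Gamma_y(y)\ge cn\sigma_y^2\qquad\text{whenever }\beta_y\le B/3 .\tag{21}$$
For the other alternatives, $\sigma_y^2=O(1/n)$ is immediate. Inequality (21) first gives $\sigma_y^2=O(\log N/n)$, so $d_y=o(1)$ for light $y$ and all estimates are bounded. Applying it again gives $\sigma_y^2=O(1/n)$, and hence $d_y^2=O(1/n)$ for light $y$.

Finally, (21) gives $\Gamma_y(y)\ge c$ for light $y$. All light estimates are $\bar m+o(1)$, and the best non-light value is at least $\bar m-o(1)$ by (16). That value must therefore exceed $\bar m$ by a constant. □

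**Lemma 6** *Let $\Lambda^3\le n\le2N$. Suppose that the set $S$ of non-light alternatives is constant on $[n/\Lambda,n]$ and has $M-1$ or $M-2$ elements. Then throughout $[n/2,n]$, we have $\beta_y\ge cn$ for $y\in S$ and $\bar m=\xi_S+O(\Lambda/\sqrt n)$.*

*Proof* In this proof, $\ell,r,\Delta_y,p_y,P$ refer to $S$ in place of $\mathcal Y$, and $q$ is the worst element of $S$. Put $\varepsilon=\Lambda/\sqrt n$ and $L'=\beta_q\Delta_q$. All the times we use are at least a fixed fraction of $n$.

At a heavy choice, Lemma 5 shows that $|d_y|\ge c$ implies $\beta_y\ge c'n$ and $w_y=1-O(1/n)$. This applies to $\ell$. By (16) it then applies to $q$. Using the $1/(4M)$-heavy choices, we obtain $\beta_q\ge c_0j$ at each time $j$ under consideration. Fix $\alpha$ small relative to $c_0$ and the ratios of the gaps.

At an $\alpha$-heavy choice of $x$,
$$\zeta_x\ge(1-O(\varepsilon))\beta_x\Delta_x .\tag{22}$$
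To see this, put $Q_{yz}=w_y1_{\{z=y\}}+(1-w_y)\beta_z/B$. Lemma 5 gives $Q_{yz}=O(\beta_z/n)$ and $Q_{\ell\ell}=1-O(1/n)$. By (17) and (18),
$$a_\ell(x)-a_y(x)=\sum_{z\in S\setminus\{\ell\}}Q_{yz}\Delta_z+O(\varepsilon),\qquad b_y(x)=Q_{yx}/\beta_x+O(n^{-2}).$$
The intercept differences are bounded below by Lemma 5, so the argument in (14) proves (22).

At the same time, considering only the pair $(\ell,y)$ in (3) gives
$$\zeta_y\le(1+O(\varepsilon))\beta_y\Delta_y\tag{23}$$
for $y\in S\setminus\{\ell\}$ with $|d_y|\ge c$. The pair $(\ell,r)$ gives (23) for $y=\ell$ if $|d_r|\ge c$. In these cases $\zeta_y\ge c'n$ by (2), so Lemma 1 applies.

We deduce that at each time $j$ under consideration,
$$\beta_x\Delta_x\le(1+O(\varepsilon))L'\qquad(x\in S).\tag{24}$$
This is immediate if $\beta_x\le2\alpha j$. Otherwise the last choice of $x$ was $\alpha$-heavy, and we compare it with $q$ using (22), (23) and Lemma 1.

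Now fix a time in $[n/2,n]$ and consider the last preceding choice of $q$, which is $\alpha$-heavy. At that choice, (22) and Lemma 1 give
$$\beta_y\Delta_y\ge(1-O(\varepsilon))L'\tag{25}$$
for every $y$ satisfying (23).

Choose $c_1>0$ smaller than a third of all differences between true values and of all $|\xi_S-\mu_z|$, $z\in S$. Suppose that $|\bar m-\mu_z|<c_1$ at this choice for some $z\in S$. There is at most one such $z$. If $z\ne r$, then (25) holds for every $y\ne z$, and (16) and (24) give
$$B(\bar m-\mu_z)=L'P(\xi_S-\mu_z)+o(n).$$
If $z=r$, then (25) may fail for $\ell$, but (24) gives the same relation with $\le$. Its right side is then negative by Assumption 2. In either case, since $B\le(1+o(1))L'P$ by (24),
$$|\bar m-\mu_z|\ge|\xi_S-\mu_z|-o(1)>c_1,$$
a contradiction.

Thus (25) holds for all $y\in S$. It persists until the time we fixed, because precisions only increase and $q$ is measured just once in between. Together with (24), it gives $\beta_y=(1+O(\varepsilon))p_yL'$ on $S$. The lemma follows from (16). □
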